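# A note on necessary and sufficient conditions for geometric ergodicity of Feller chains under floating-point roundoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breyer, Roberts and Rosenthal (2000) proposed a smoothness condition on a drift function under which geometric ergodicity should survive small relative roundoff errors. We give an exact criterion for geometrically ergodic Feller chains on closed subsets of $\mathbf R^d$ whose stationary distribution has full support. Geometric ergodicity survives every sufficiently small, possibly random, roundoff if and only if a worst-case drift condition and a one-step overlap condition hold. The convergence is then uniform over all small roundoffs. If the transition laws have no atoms except at the current state, the same criterion applies to non-random roundoff. Examples show that the earlier condition is not necessary and, as stated, not sufficient.

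## 1. Introduction.

A Markov chain with kernel $P$ and stationary distribution $\pi$ is *geometrically ergodic* if

$$\|P^n(x,\cdot)-\pi\|\le M(x)\rho^n,\qquad x\in\mathcal X,\ n\ge1,$$

for some $\rho<1$ and some finite function $M$. Here $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. This note asks which chains keep this property when the state is rounded after each step. Throughout, $\mathcal X$ is a closed subset of $\mathbf R^d$ with the relative topology, and $|\cdot|$ is a norm.

Geometric ergodicity is usually established through a drift inequality

$$PV\le\lambda V+b\,\mathbf 1_C,\tag{1}$$

with $V:\mathcal X\to[1,\infty)$, $0<\lambda<1$, $0<b<\infty$ and $C$ small. We call $C$ *$n$-small* if $P^n(x,\cdot)\ge\epsilon\nu$ on $C$ for some $\epsilon>0$ and some probability measure $\nu$, and *small* if this holds for some $n$.

To model floating-point error, fix $0<\delta<1$ and put

$$B_\delta(y)=\{z\in\mathcal X:|z-y|<\delta|y|\}\quad(y\ne0),\qquad B_\delta(0)=\{0\}.$$

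A *$\delta$-roundoff* is a Borel map $h$ with $h(y)\in B_\delta(y)$. The rounded chain, with kernel $P_h$, draws $Y\sim P(x,\cdot)$ and moves to $h(Y)$. A *random $\delta$-roundoff* is a Borel map $h(y,u)\in B_\delta(y)$, where $u$ is a fresh uniform variable on $[0,1]$ at each step. This covers stochastic rounding, and includes non-random roundoff as a special case.

Roberts, Rosenthal and Schwartz (1998) introduced the kernel $P_h$ and treated bounded absolute errors. Breyer, Roberts and Rosenthal (2000) treated relative errors. Their Theorem 2 states that $P_h$ inherits geometric ergodicity from $P$ if (1) holds with

$$V(y+u)\le(1+\delta K)V(y)\ \text{ for }|u|\le\delta|y|,\qquad(1+\delta K)\lambda<1.\tag{2}$$

Later perturbation theory, surveyed by Rudolf, Smith and Quiroz (2024), provides other sufficient conditions. Mitrophanov (2005), Ferré, Hervé and Ledoux (2013) and Negrea and Rosenthal (2021) need the two kernels to be close in total variation, weighted total variation or $L^2$. However, $P_h(x,\cdot)$ and $P(x,\cdot)$ are often mutually singular. Rudolf and Schweizer (2018) bound the Wasserstein distance between the two chains, assuming a drift function for the perturbed one. We know of no earlier condition that is both necessary and sufficient.

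Our criterion has two parts. Write $V^\delta(y)=\sup\{V(z):z\in B_\delta(y)\}$.

**(D$_\delta$)** There are a Borel function $V:\mathcal X\to[1,\infty)$, constants $0<\lambda<1$ and $0<b<\infty$, and a compact set $C$ such that

$$PV^\delta\le\lambda V+b\,\mathbf 1_C.\tag{3}$$

**(O)** There are non-empty open sets $U,U'\subseteq\mathcal X$ and $\epsilon>0$ such that $\|P(x,\cdot)-P(x',\cdot)\|\le1-\epsilon$ for all $x\in U$, $x'\in U'$.

Inequality (3) follows from (1) and (2), but it requires no smoothness of $V$. Condition (O) holds as soon as one non-empty open set is 1-small. Most of our results use the following assumption.

**(F)** $P$ is Feller (it preserves bounded continuous functions), it is geometrically ergodic, and $\pi$ charges every non-empty open subset of $\mathcal X$.

We say that $P$ has *diffuse moves* if $P(x,\{y\})=0$ for $y\ne x$. For example, a Metropolis-Hastings kernel on $\mathbf R^d$ with positive continuous target and proposal densities is Feller and has diffuse moves.

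Our main result is Theorem 7. Under (F), geometric ergodicity survives all sufficiently small random roundoffs if and only if (O) holds and (D$_\delta$) holds for some $\delta$. If $P$ has diffuse moves, the word "random" may be deleted. The harder direction is necessity. There we know only that each rounded chain has some geometric rate of its own, and we must produce one drift function that serves them all.

Section 2 gives a counterexample to the earlier theorem. Sections 3 and 4 prove sufficiency and necessity. Section 5 reduces the drift condition to the sign of one number for a class of chains with a scaling limit, and Section 6 contains examples.

## 2. A chain that fails at every precision.

Proposition 1 of Breyer et al. (2000) correctly transfers the drift inequality to $P_h$. Their Theorem 2 also needs $C$ to remain small for $P_h$. This can fail even for ordinary rounding to nearest.

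**Proposition 1.** There is a chain on $\mathcal X=[1,2]^2$ that satisfies (F), and satisfies (1) and (2) with $V\equiv1$, with the following property. For every $N\ge1$, rounding each coordinate to the nearest floating-point number with $N$ fractional bits produces a chain with two disjoint absorbing sets.

**Proof.** Choose one of the directions $(1,1)$ and $(1,-1)$ with equal probability. Move to a uniform point of the chord through the current state in that direction, staying put if the chord is a point. The chords vary continuously, so $P$ is Feller. In the coordinates $u=x_1+x_2-3$, $v=x_1-x_2$, this is the random-scan Gibbs sampler for the uniform distribution on $|u|+|v|\le1$.

With probability $1/8$, three successive steps update $u,v,u$ in that order. The first gives $|u|\le1/2$ with probability at least $1/2$. The other two then produce a density of at least $1/4$ on $[-1/2,1/2]^2$. Hence $\mathcal X$ is 3-small with $\epsilon=1/64$, and $P$ is uniformly ergodic. We may take $V\equiv1$, $C=\mathcal X$, $\lambda=b=1/2$ and $K=1$.

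The floating-point numbers in $[1,2]$ are the multiples of $2^{-N}$. From $2^{-N}(i,j)$ the exact chain moves to $2^{-N}(i+t,j\pm t)$. Almost surely this is rounded to $2^{-N}(i+k,j\pm k)$, where $k$ is the integer nearest to $t$. So the parity of $i+j$ never changes. ∎

The rounded chain moves like a bishop, which cannot leave its colour. Condition (O) excludes this behaviour.

## 3. Geometric ergodicity under (D$_\delta$) and (O).

We first record some elementary facts. For each $z$, the set $\{y\ne0:z\in B_\delta(y)\}$ is open. Hence $V^\delta$ is always lower semicontinuous on $\mathcal X\setminus\{0\}$, and in particular Borel. If $V$ is lower semicontinuous, then $V^\delta$ is so at $0$ as well, because $V^\delta\ge V$ with equality at $0$.

Total variation distance is lower semicontinuous under weak convergence, and rounding cannot increase it:

$$\|P_h(x,\cdot)-P_h(x',\cdot)\|\le\|P(x,\cdot)-P(x',\cdot)\|.\tag{4}$$

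Finally, (3) gives $P_hV\le\lambda V+b\mathbf 1_C$ for every random $\delta$-roundoff. The rounded chain therefore satisfies

$$\Pr\nolimits_x(X_0,\dots,X_n\notin C)\le\lambda^nV(x).\tag{5}$$

Our first result needs no continuity of $P$.

**Proposition 2.** Suppose that (3) holds with a 1-small set $C$, not necessarily compact, and that no two of the laws $P(x,\cdot)$ are mutually singular. Then $P_h$ is geometrically ergodic for every random $\delta$-roundoff $h$.

**Proof.** Rounding the minorizing measure shows that $C$ is 1-small for $P_h$. By (5), $C$ is reached from everywhere, so $P_h$ is $\psi$-irreducible. A cycle of length at least two would give two mutually singular transition laws, which (4) excludes. An irreducible aperiodic chain satisfying (1), with $V$ finite and $C$ small, is geometrically ergodic (Meyn and Tweedie, 1993, Theorem 15.0.1). ∎

Under (F), overlap on a single pair of open sets is enough, and the constants are uniform.

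**Proposition 3.** Assume (F), (O) and (D$_{\delta_0}$) for some $\delta_0$. Then there are $\delta>0$, $M_0<\infty$ and $\rho<1$ such that, for every random $\delta$-roundoff $h$, the kernel $P_h$ has a stationary distribution $\pi_h$ and

$$\|P_h^n(x,\cdot)-\pi_h\|\le M_0V(x)\rho^n,\qquad x\in\mathcal X,\ n\ge1.\tag{6}$$

If $h_j$ are random $\delta_j$-roundoffs and $\delta_j\to0$, then $\pi_{h_j}\to\pi$ weakly.

**Proof.** *Step 1: the exact chain reaches $U$ and $U'$ at common times.* Let $c_0=\frac12\min(\pi(U),\pi(U'))$. The closed sets $\{x:\|P^n(x,\cdot)-\pi\|\le c_0\}$ increase to $\mathcal X$. By Baire's theorem one of them, with index $n_0$, has non-empty interior $G$. Since $\pi(G)>0$, the open sets $\{x:P^k(x,G)>0\}$ cover $\mathcal X$. For some $k_0$, those with $k\le k_0$ cover $C$. With $n_1=n_0+k_0$ we get

$$P^n(x,U)>0,\quad P^n(x,U')>0,\qquad x\in C,\ n\ge n_1.\tag{7}$$

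*Step 2: so do the rounded chains.* Let $h_j$ be random $\delta_j$-roundoffs with $\delta_j\to0$. If $\nu_j\to\nu$ weakly, then $\nu_jP\to\nu P$ by the Feller property. This sequence is tight and the rounding error at $y$ is at most $\delta_j|y|$, so $\nu_jP_{h_j}\to\nu P$ too. By induction,

$$x_j\to x\quad\Longrightarrow\quad P_{h_j}^n(x_j,\cdot)\to P^n(x,\cdot)\ \text{ weakly}.\tag{8}$$

Put $b'=b/(1-\lambda)$ and $L=4b'/(1-\lambda)$, and choose $N$ with $\lambda^NL\le1/2$. There are $\delta\in(0,\delta_0]$ and $c>0$ such that

$$P_h^n(x,U)\ge c,\quad P_h^n(x,U')\ge c,\qquad x\in C,\ n_1\le n\le n_1+N,$$

for all random $\delta$-roundoffs. Otherwise compactness of $C$, (8) and the portmanteau theorem would contradict (7).

Fix such an $h$, and write $Q=P_h$ and $m=n_1+N+1$. If $V(x)\le L$, then by (5) the rounded chain enters $C$ by time $N$ with probability at least $1/2$. Hence $Q^{m-1}(x,U)$ and $Q^{m-1}(x,U')$ are at least $c/2$. Run two copies independently for $m-1$ steps, and apply (O) and (4) at the last step. With $\alpha=\epsilon c^2/4$ this gives

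$$\|Q^m(x,\cdot)-Q^m(x',\cdot)\|\le1-\alpha\qquad\text{if }V(x)+V(x')\le L.$$

*Step 3: contraction.* We use the argument of Hairer and Mattingly (2011). Let $\beta=\alpha/(2b')$ and $\|\nu\|_\beta=\int(1+\beta V)\,d|\nu|$. We have $Q^mV\le\lambda V+b'$. So, with $s=V(x)+V(x')$,

$$\|Q^m(x,\cdot)-Q^m(x',\cdot)\|_\beta\le\begin{cases}2-\alpha+\beta\lambda s,&s\le L,\\ 2+\beta(1+\lambda)s/2,&s>L.\end{cases}$$

Both bounds are at most $\kappa(2+\beta s)$, where

$$\kappa=\max\Big\{1-\frac\alpha2,\ \frac{2+\beta(1+\lambda)L/2}{2+\beta L}\Big\}<1.$$

For a non-zero signed measure $\nu$ of total mass zero, integration against $\nu^+\otimes\nu^-/\nu^+(\mathcal X)$ gives $\|\nu Q^m\|_\beta\le\kappa\|\nu\|_\beta$. Thus $Q^m$ has a unique fixed point $\pi_h$ among probability measures that integrate $V$. Uniqueness gives $\pi_hQ=\pi_h$, and then $\pi_h(V)\le b'$. Consequently

$$\|Q^n(x,\cdot)-\pi_h\|\le\kappa^{\lfloor n/m\rfloor}(2+\beta V(x)+\beta b').$$

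No constant here depends on $h$, which proves (6). The last assertion follows from (6) and (8), on letting first $j$ and then $n$ tend to infinity. ∎

## 4. Necessity of the two conditions.

Let $O_1,O_2,\dots$ be a base of non-empty open subsets of $\mathcal X$. We begin with (O), using a category argument in the manner of Mycielski (1964).

**Proposition 4.** Suppose that $P$ is Feller and (O) fails. Then for every $\delta$ there is a non-random $\delta$-roundoff $h$ such that $P_h$ has two disjoint non-empty absorbing sets.

**Proof.** For each $n$, the set of pairs with $\|P(x,\cdot)-P(x',\cdot)\|>1-1/n$ is open. It is dense because (O) fails. Apply Baire's theorem in the Polish space $\prod_{l=1}^3\prod_{i\ge1}O_i$. We obtain points $x_{l,i}\in O_i$ such that $P(x_{l,i},\cdot)\perp P(x_{l',j},\cdot)$ whenever $l\ne l'$.

The sets $D_l=\{x_{l,i}:i\ge1\}$ are dense and disjoint. The measures $\mu_l=\sum_i2^{-i}P(x_{l,i},\cdot)$ are mutually singular, so at most one of them charges the origin. Say that $\mu_1$ and $\mu_2$ do not, and choose a Borel set $A$ with $\mu_1(A)=1$ and $\mu_2(A)=0$.

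For $y\ne0$, let $h(y)$ be the first point of $D_1$ in $B_\delta(y)$ if $y\in A$, and the first point of $D_2$ in $B_\delta(y)$ otherwise. Set $h(0)=0$. Then $P_h(x,D_l)=1$ for $x\in D_l$, $l=1,2$. ∎

For the drift condition we need a form of the renewal theorem of Kendall (1959). We include its standard proof. Write $\tau_a=\inf\{n\ge1:X_n=a\}$.

**Lemma 5.** For a geometrically ergodic kernel $Q$ on a countable set $D$, there are $a\in D$ and $r>1$ such that $\mathbf E_xr^{\tau_a}<\infty$ for all $x\in D$.

**Proof.** Choose $a$ with stationary mass $p>0$. Let $R_x(t)=\sum_{n\ge1}Q^n(x,a)t^n$ and $F_x(t)=\sum_{n\ge1}\Pr_x(\tau_a=n)t^n$, so that $R_x=F_x(1+R_a)$ for $|t|<1$. The functions $(1-t)R_x(t)$ and $\Gamma(t)=(1-t)(1+R_a(t))$ extend holomorphically to $|t|<1/\rho$, and equal $p$ at $t=1$.

On the closed unit disc we have $\Gamma(t)(1-F_a(t))=1-t$. So $\Gamma$ has no zero there, and hence none on a slightly larger disc. Therefore $F_x(t)=(1-t)R_x(t)/\Gamma(t)$ is holomorphic on that larger disc, and $F_x(1)=1$. ∎

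**Proposition 6.** Assume (F) and fix $\delta\in(0,1)$. Suppose that either

(i) $P_h$ is geometrically ergodic for every random $\delta$-roundoff; or

(ii) $P$ has diffuse moves, and $P_h$ is geometrically ergodic for every non-random $\delta$-roundoff.

Then (D$_\delta$) holds.

We regard $h$ as a control and build $V$ from a value function, as is usual in converse Lyapunov theory (see Teel, Hespanha and Subbaraman, 2014). For countable decision processes, Fisher (1968) deduced a uniform ergodic property from ergodicity under each stationary policy, and Dekker, Hordijk and Spieksma (1994) related uniform geometric ergodicity to uniform drift. Here no uniformity is assumed, and the rounded chains need not share a recurrent state. We obtain uniformity from Baire's theorem, applied to the space of roundoffs.

**Proof.** In case (i), let $\Omega=\mathcal X\times[0,1]$ and $P_x=P(x,\cdot)\otimes\mathrm{Leb}$. In case (ii), let $\Omega=\mathcal X$ and $P_x=P(x,\cdot)$. Write $y=y(\omega)$ for the $\mathcal X$-coordinate of $\omega\in\Omega$.

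Fix a countable dense set $D\subseteq\mathcal X$ that contains $0$ if $0\in\mathcal X$. If $0\notin\mathcal X$, all references to the origin below are to be ignored. Put $\mu=\sum_{x\in D}c_xP_x$, with positive weights summing to one.

*Step 1: a uniform bound near one roundoff.* Let $\mathcal H$ be the set of Borel maps $h:\Omega\to D$ with $h(\omega)\in B_\delta(y)$. Give it the metric $\mu(h\ne h')$, identifying maps at distance zero. It is non-empty. It is also complete, because a sequence with summable successive distances is eventually constant at almost every $\omega$.

Each $h\in\mathcal H$ defines a geometrically ergodic kernel $Q_h(x,z)=P_x(h=z)$ on $D$, and each entry $Q_h(x,z)$ is continuous in $h$. Therefore

$$G_h^{a,r}(x)=\sum_{n\ge0}r^n\Pr\nolimits_x^h(\tau_a>n),$$

which is a sum of non-negative multiples of products of these entries, is lower semicontinuous in $h$. The closed sets

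$$\{h:\ G_h^{a,1+1/k}(x)\le k\ \text{ for }x\in\{a,0\}\},\qquad a\in D,\ k\ge1,$$

cover $\mathcal H$ by Lemma 5. One of them contains a ball. Thus there are $a\in D$, $r>1$, $k<\infty$, $h_0\in\mathcal H$ and $\eta>0$ such that

$$\mu(h\ne h_0)<\eta\quad\Longrightarrow\quad G_h^{a,r}(x)\le k\ \text{ for }x\in\{a,0\}.\tag{9}$$

*Step 2: a set on which $h$ may be chosen freely.* Choose a shell $S=\{y\in\mathcal X:1/R\le|y|\le R\}$ with $\mu(y\notin S\cup\{0\})<\eta/2$. For each $x\in D$ and each $i$ with $P(x,O_i\setminus\{x\})>0$, choose a Borel set $E_{x,i}\subseteq\{y\in O_i\}$ with $P_x(E_{x,i})>0$. We can do this with $\sum_{x,i}\mu(E_{x,i})<\eta/2$.

Indeed, in case (i) the measure $\mu$ is atomless. So $\{y\in O_i\}$ can be cut into finitely many pieces of arbitrarily small $\mu$-measure, and $P_x$ charges one of them. In case (ii) the same argument applies to $O_i\setminus D$. The measure $\mu$ has no atoms there, and $P(x,O_i\setminus D)=P(x,O_i\setminus\{x\})>0$.

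Put $E=\{y\notin S\}\cup\bigcup E_{x,i}$. All members of $\mathcal H$ agree on $\{y=0\}$. So (9) applies to every $h\in\mathcal H$ that equals $h_0$ off $E$.

*Step 3: the value function.* For $f:D\to[0,\infty]$, let $f_\circ$ be $f$ with its value at $a$ replaced by $0$. Let $f^\delta(y)$ be the supremum of $f$ over $D\cap B_\delta(y)$. Define

$$Tf(x)=1+r\int_E(f_\circ)^\delta(y)\,dP_x+r\int_{\Omega\setminus E}f_\circ(h_0)\,dP_x,\qquad x\in D.$$

Each $W_n=T^n0$ is bounded, and the sequence increases to a limit $W\ge1$. Monotone convergence gives $W=TW$.

Fix $n$, and let $h=h_0$ off $E$. On $E$, let $h(\omega)$ be the first $z\in D\cap B_\delta(y)$ at which $(W_n)_\circ$ is within $1/r$ of its supremum over that set. Then $h\in\mathcal H$ and

$$W_n\le TW_n\le2+rQ_h(W_n)_\circ.$$

Iterating $N$ times gives

$$W_n(x)\le2G_h^{a,r}(x)+(\sup W_n)\,r^N\Pr\nolimits_x^h(\tau_a>N).$$

For $x\in\{a,0\}$ the last term tends to zero as $N\to\infty$, by (9). Hence $W(a)\le2k$ and $W(0)\le2k$.

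*Step 4: $W$ is locally bounded away from the origin.* Let $F$ be the closure of $\{y\in\mathcal X:W^\delta(y)<\infty\}$. Every non-zero $z\in F$ lies in an open ball $B_\delta(y)$ with $W^\delta(y)<\infty$, so $W$ is bounded on the points of $D$ near $z$. Since also $W(0)<\infty$, every point of $F$ is a limit of points of $D$ at which $W$ is finite. We shall show that $F=\mathcal X$.

First,

$$x\in D,\ W(x)<\infty\quad\Longrightarrow\quad P(x,F\cup\{x\})=1.\tag{10}$$

Otherwise some $O_i$ disjoint from $F$ has $P(x,O_i\setminus\{x\})>0$. As $W(a)<\infty$, we have $(W_\circ)^\delta=\infty$ on $O_i$. Integration over $E_{x,i}$ then gives $TW(x)=\infty$, a contradiction.

The set $F$ is non-empty. If it were empty, (10) would give $P(a,\{a\})=1$. Then $\mathcal X=\{a\}$ by (F), and $W^\delta(a)=W(a)<\infty$, a contradiction.

Now take $z\in F$ and $x_n\to z$ with $W(x_n)<\infty$. For $n\ge N$, the law $P(x_n,\cdot)$ is carried by the closed set $F\cup\{x_j:j\ge N\}$. By the Feller property, so is $P(z,\cdot)$. These sets decrease to $F$, so $P(z,F)=1$. Thus $F$ is closed, non-empty and absorbing. It follows that $\pi(F)=1$, and hence $F=\mathcal X$.

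*Step 5: the drift function.* For $x\in\mathcal X$ put

$$w(x)=\lim_{s\downarrow0}\ \inf\{W(z):z\in D,\ |z-x|<s\}.$$

This function is lower semicontinuous, $w\ge1$, and $w\le W$ on $D$. By Steps 3 and 4, it is finite everywhere and bounded on the compact set

$$C=\{y\in\mathcal X:(1-\delta)/R\le|y|\le(1+\delta)R\}\cup\{a\}.$$

Let $V=1$ on $C$ and $V=rw$ off $C$. Then $V$ is lower semicontinuous. So are $V^\delta$ and, by the Feller property, $PV^\delta$. Moreover,

$$V^\delta(y)\le1+r\,\mathbf 1_{\{y\notin S\}}(W_\circ)^\delta(y).$$

For $y\in S$ this holds because $B_\delta(y)\subseteq C$. For other $y\ne0$ it holds because $B_\delta(y)\setminus C$ is open and omits $a$. For $y=0$ it holds because either $a=0$ and $V(0)=1$, or $V(0)\le rW_\circ(0)$.

Since $\{y\notin S\}\subseteq E$, integration gives $PV^\delta\le TW=W$ on $D$. Lower semicontinuity then gives, on all of $\mathcal X$,

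$$PV^\delta\le w\le r^{-1}V+\big(\sup\nolimits_Cw\big)\mathbf 1_C.$$

This is (D$_\delta$). ∎

Together, the propositions give the main result.

**Theorem 7.** Under (F), the following are equivalent.

(a) Condition (O) holds, and (D$_\delta$) holds for some $\delta$.

(b) For some $\delta$, the chains $P_h$ obtained from all random $\delta$-roundoffs are geometrically ergodic with a common $\rho$ and a common function $M$.

(c) For some $\delta$, the chain $P_h$ is geometrically ergodic for each random $\delta$-roundoff, with constants that may depend on $h$.

If $P$ has diffuse moves, these are also equivalent to:

(d) For some $\delta$, the chain $P_h$ is geometrically ergodic for each non-random $\delta$-roundoff.

**Proof.** Proposition 3 shows that (a) implies (b). Clearly (b) implies (c), and (c) implies (d). By Propositions 4 and 6, (c) implies (a), and so does (d) when the moves are diffuse. ∎

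We call $P$ *robust* if (c) holds. When compact sets are 1-small, as for the Metropolis-Hastings kernels mentioned in the introduction, the criterion also determines exactly how much error can be tolerated.

**Corollary 8.** Assume (F) and that all compact sets are 1-small. For each fixed $\delta\in(0,1)$, every random $\delta$-roundoff gives a geometrically ergodic chain if and only if (D$_\delta$) holds. If $P$ has diffuse moves, the same is true for non-random roundoffs.

**Proof.** Two-point sets are 1-small, so no two transition laws are mutually singular. Apply Propositions 2 and 6. ∎

## 5. Connection with scaling limits.

For some chains the criterion can be checked without finding a drift function. Let $\mathcal X=\mathbf R^d$ and $\mathbb S=\{\theta:|\theta|=1\}$, and let $Y\sim P(x,\cdot)$. We assume the following.

**(S)** As $|x|\to\infty$ with $x/|x|\to\theta$, the law of $Y/|x|$ converges weakly to a probability measure $\Pi(\theta,\cdot)$ with no atom at $0$. Also $\sup_x\mathbf E|Y|^q/(1+|x|)^q<\infty$ for some $q>0$.

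A diagonal argument shows that $\Pi$ is weakly continuous in $\theta$, and its $q$th moments are bounded. The image of $\Pi(\theta,\cdot)$ under $z\mapsto z/|z|$ is therefore a Feller kernel $\bar\Pi$ on $\mathbb S$. Let $\mathcal I$ be the non-empty compact set of its invariant distributions, and put

$$\ell(\theta)=\int\log|z|\,\Pi(\theta,dz),\qquad\gamma=\max_{\sigma\in\mathcal I}\int\ell\,d\sigma\in[-\infty,\infty).$$

The maximum exists because $\ell$ is the decreasing limit of the continuous functions $\ell_k(\theta)=\int\max(\log|z|,-k)\,\Pi(\theta,dz)$.

Cline and Pu (2004) used an exponent of this kind to construct drift functions for threshold AR-ARCH models. The first half of the next proof follows their method. The second half depends on the roundoff, since geometric ergodicity of $P$ alone does not force $\gamma<0$ (see Example 2).

**Theorem 9.** Under (F) and (S), $P$ is robust if and only if (O) holds and $\gamma<0$.

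**Proof.** By Theorem 7, it suffices to show that $\gamma<0$ if and only if (D$_\delta$) holds for some $\delta$.

*Suppose that $\gamma<0$.* The compact sets $\{\sigma\in\mathcal I:\int\ell_k\,d\sigma\ge0\}$ decrease to the empty set, so one of them is empty. Fix that $k$. For some $n$ we have $n^{-1}\sum_{j<n}\bar\Pi^j\ell_k<0$ on all of $\mathbb S$. Otherwise a limit of averaged occupation measures would lie in that empty set. The continuous function $g=n^{-1}\sum_{j<n}\sum_{i<j}\bar\Pi^i\ell_k$ therefore satisfies $\ell_k+\bar\Pi g-g\le-c$ for some $c>0$.

For $Z\sim\Pi(\theta,\cdot)$, put $\xi=\max(\log|Z|,-k)+g(Z/|Z|)-g(\theta)$. Uniformly in $\theta$, this variable is bounded below, has mean at most $-c$, and has $\mathbf Ee^{q\xi}$ bounded. Hence $\sup_\theta\mathbf Ee^{p\xi}\le1-pc+O(p^2)<1$ for some $p\in(0,q)$.

Let $V(x)=1+|x|^pe^{pg(x/|x|)}$, with $V(0)=1$. By (S) and uniform integrability, $\limsup_{|x|\to\infty}PV(x)/V(x)<1$, and $PV$ is locally bounded. Uniform continuity of $g$ gives $\sup V^\delta/V\to1$ as $\delta\to0$. So (D$_\delta$) holds for small $\delta$.

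*Suppose that (D$_\delta$) holds and $\gamma\ge0$.* By (3), $P^nV^\delta$ is finite for all $n\ge1$. So $\{V^\delta<\infty\}$ has full $\pi$-measure and is dense. It follows that $V$ is locally bounded away from $0$.

Let $\sigma$ attain $\gamma$, and take $\theta_0\sim\sigma$ and $Z\sim\Pi(\theta_0,\cdot)$. Then $Z/|Z|\sim\sigma$, and $\log|Z|$ is integrable with mean $\gamma$. Choose $\kappa>0$ such that $e^{3\kappa/2}-1+\kappa<\delta$ and $\log|Z|$ has no atom in $\kappa(\mathbf Z+\frac12)$. Partition $\mathbb S$ into finitely many cells $A_i$ of diameter less than $\kappa$ with $\sigma$-null boundaries, and discard the null cells. For $s\in\mathbf Z$ put

$$\Lambda_{j,s}=\big\{z\ne0:\ z/|z|\in A_j,\ \kappa(s-\tfrac32)<\log|z|\le\kappa(s-\tfrac12)\big\},$$

$$p(i;j,s)=\Pr(Z\in\Lambda_{j,s}\mid\theta_0\in A_i).$$

The matrix $\sum_sp(i;j,s)$ has the strictly positive invariant distribution $\sigma(A_i)$. Under it, the mean of $s$ is at least $\gamma/\kappa+1/2>0$. So the mean of $s$ is positive on some closed irreducible class.

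Restrict $p$ to that class and to $|s|\le k$, and normalize each row to obtain $\hat p$. For large $k$, the kernel $\hat p$ is still irreducible on the class, its stationary mean of $s$ is positive, and $p\ge\lambda^{1/3}\hat p$.

For $t\in\mathbf Z$ define $v(i,t)=\int V(e^{\kappa t}\theta)\,\sigma(d\theta\mid A_i)\in[1,\infty)$. Draw $\theta_0\sim\sigma(\cdot\mid A_i)$ and $Y\sim P(e^{\kappa t}\theta_0,\cdot)$. By (S), the disjoint events $\{e^{-\kappa t}Y\in\Lambda_{j,s}\}$ have probabilities tending to $p(i;j,s)$. As $\hat p$ has finite support, there is $t_0$ such that, for $t\ge t_0$, these probabilities are all at least $\lambda^{2/3}\hat p(i;j,s)$ and the starting point lies outside $C$.

On the event indexed by $(j,s)$, every $\theta\in A_j$ satisfies

$$|e^{\kappa(t+s)}\theta-Y|\le(e^{3\kappa/2}-1+\kappa)|Y|<\delta|Y|.$$

So $V^\delta(Y)\ge v(j,t+s)$ on that event, and (3) yields

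$$\sum_{j,s}\hat p(i;j,s)\,v(j,t+s)\le\lambda^{1/3}v(i,t),\qquad t\ge t_0.$$

Hence the chain that moves from $(i,t)$ to $(j,t+s)$ with probability $\hat p(i;j,s)$ leaves $\{t\ge t_0\}$ almost surely. But its second coordinate has positive speed, by the law of large numbers. From a large enough $t$ it therefore stays in $\{t\ge t_0\}$ forever with positive probability. This is a contradiction. ∎

## 6. Examples.

**Example 1.** This chain is robust, although none of its drift functions satisfies (2). Take a Poisson count $k$ whose log-mean has a standard normal prior. The unadjusted Langevin algorithm for the posterior, with step size $s\in(0,1/2)$, is

$$X_{n+1}=f(X_n)+\sqrt{2s}\,\xi_n,\qquad f(x)=(1-s)x+s(k-e^x),$$

where the $\xi_n$ are independent standard normals. Compact sets are 1-small.

Let $V(x)=1+|x|$ for $x\le0$ and $V(x)=e^x$ for $x>0$. Then $V^\delta(y)\le1+(1+\delta)|y|+e^{2y}$. Since $f$ is bounded above, $PV^\delta\le(1+\delta)|f|+\text{const}$. The ratio $|f|/V$ tends to $1-s$ at $-\infty$ and to $s$ at $+\infty$. By Proposition 2, every random $\delta$-roundoff gives a geometrically ergodic chain if

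$$\delta<s/(1-s).$$

This threshold is sharp. For larger $\delta$, take $h(y)=(1+\delta')y$ with $s/(1-s)<\delta'<\delta$. The rounded chain is bounded above by an explosive Gaussian autoregression, so it tends to $-\infty$ with positive probability.

Now let $V$ and a small set $C$ be any solution of (1). For each $n$, the mass of $P^n(x,\cdot)$ escapes to $-\infty$ as $|x|\to\infty$, so $C$ is bounded. Starting from $x$, we have $X_n\le(1-s)^{n-1}f(x)+\zeta_n$, where the $\zeta_n$ are Gaussian with bounded means and variances.

Choose $c>0$ with $(1-s)^c=e^{-1/2}$. Since $f(x)\sim-se^x$ as $x\to+\infty$, a union bound shows that the chain avoids $C$ up to time $cx$ with probability tending to one. The bound (5), which holds for $P$ under (1), gives $V(x)\ge\frac12\lambda^{-\lfloor cx\rfloor}$ for large $x$. But (2) allows only polynomial growth along $x=(1+\delta)^j$. So (2) fails for every $V$, $K$ and $\delta$.

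**Example 2.** Consider a random-walk Metropolis algorithm on $\mathbf R^d$ that satisfies (F), and whose increments have a density and a finite moment of some positive order. Then (S) holds with $\Pi(\theta,\cdot)$ the point mass at $\theta$, so $\gamma=0$. By Theorems 7 and 9, for every $\delta$ some non-random $\delta$-roundoff destroys geometric ergodicity, however light the tails of the target. Breyer et al. (2000, Example 2) discuss the Gaussian case.

**Example 3.** Let $P$ be a Feller kernel on $\mathbf R^d$, $d\ge2$, with diffuse moves, which changes at most one coordinate at each step. Random-scan Gibbs and Metropolis-within-Gibbs samplers are the usual instances. Suppose that $x$ and $x'$ differ in every coordinate. The coordinate lines through $x$ then meet those through $x'$ in at most two points, neither of which is $x$ or $x'$. So $P(x,\cdot)\perp P(x',\cdot)$ for a dense set of pairs, and (O) fails. By Proposition 4, some arbitrarily small roundoff makes the chain reducible.

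Examples 2 and 3 concern the worst roundoff of a given size, and a particular rounding rule may be harmless. Proposition 1 shows that rounding to nearest is not always so.
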